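\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\what}{\widehat}
\newcommand{\Xbar}{\overline{X}}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\trace}{trace}

\title{A Short Proof that G-computation is $\sqrt{n}$-Consistent\\ under High Dimensional Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider estimating an average treatment effect when the outcomes are linear in $d$ confounders and $d$ is proportional to the sample size $n$. Yadlowsky (2022) showed that G-computation with least squares is then conditionally unbiased, has an explicit three-term variance, and is $\sqrt n$-consistent, although the fitted regressions are inconsistent.

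We give a shorter proof from a single identity. The error is a sum of three uncorrelated terms, and their mean squares are the three terms of the variance. The rate comes from a sum of squared scalar weights, so the covariance matrix of the fitted coefficients never has to be computed or bounded. The proof needs no bound on the condition number of the covariates. It also covers covariates with a large mean, which the original statement allows but the original argument does not reach.
\end{abstract}

\section{Introduction}
Our subject is the average treatment effect (ATE) $\theta=\E[Y(1)-Y(0)]$ in an observational study with treatment $W\in\{0,1\}$, outcome $Y=Y(W)$, and confounders $X\in\R^d$. We work in the regime $d/n\to\kappa\in(0,1)$, without sparsity, under the model
\begin{align}
  \pi(x):=P(W=1\mid X=x)&=1/(1+\exp(-\eta^\top x)), \label{eq:prop}\\
  \E[Y(w)\mid X=x]&=\beta_w^\top x,\qquad w=0,1. \label{eq:outcome}
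\end{align}
Least squares does not estimate $\beta_w$ consistently here, so the usual semiparametric expansions are unavailable. The main theorem of \citet[Theorem~2 in the arXiv numbering]{Yadlowsky22} says that the plug-in estimator of $\theta$, known as G-computation, still converges at the rate $n^{-1/2}$. It also gives the exact conditional mean and variance.

The original proof is elementary, and it goes through the covariance matrix $V$ of the fitted contrast $\what\beta_1-\what\beta_0$. It first derives the variance formula from the law of total variance, by recentering a quadratic form and rearranging a trace. It then takes the sandwich covariance in each treatment arm, bounds it in the semidefinite order, combines the arms using their uncorrelatedness, and substitutes the resulting bound on $V$ into the variance formula.

These steps can be bypassed. The estimator is the inner product of an estimate $\delta+e$ of $\delta=\beta_1-\beta_0$ with an estimate $m+\xi$ of $m=\E[X]$, and $\theta=\delta^\top m$. Its error is therefore
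\[
  \delta^\top\xi+e^\top\xi+e^\top m .
\]
The three terms are centered and uncorrelated, which gives the mean and the variance together. Given the covariates and treatments, the last two terms form a weighted sum of independent noises, and adding up the squared weights gives the rate.

Avoiding $V$ also closes a gap. The bound $V\preceq cI/n$ gives $m^\top Vm\le c\|m\|^2/n$, which yields the rate only if $\|m\|=O(1)$. This holds in the centered Gaussian model that motivates \citep{Yadlowsky22}, but the theorem is stated for a general mean, and uncentered indicator covariates can have $\|m\|^2\asymp n$. One further paragraph of our proof treats every $m$.

Section~\ref{sec:prelim} defines the estimators. Section~\ref{sec:linear} states the main theorem, followed by the companion results of \citep{Yadlowsky22}, which take a few lines each in the same notation. All proofs are in Section~\ref{sec:proofs}. The proof of the main theorem, in Section~\ref{sec:proof-main}, uses no other result of this paper or of \citep{Yadlowsky22}.

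\subsection{Related Work}
The statements proved here are due to \citet{Yadlowsky22}, apart from the relaxed hypotheses and small corrections noted below. Our proof shares with his the closed form of least squares, the independence of the two splits, the event on which the design is well behaved, and a final use of Chebyshev's inequality. We know of no other proof of the main theorem in its stated generality.

The tools we use are classical. Expanding a product of independent factors about their means is the device of \citet{Goodman60}, and is the simplest case of the decomposition of \citet{Hoeffding48}. Moments of inner products of random vectors were studied by \citet{BrownRu77}. That regression imputation is a weighting estimator was observed by \citet{RobinsSuLeRo07} and \citet{Kline11}. \citet{ChattopadhyayZu23} develop this view and relate the dispersion of the weights to covariate imbalance, which is the idea behind our treatment of a large mean. \citet{HanDi26} organize a proof of semiparametric efficiency around the same weights, in dimension $o(n)$.

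Other work in the proportional regime answers different questions. \citet{CattaneoJaNe18} study inference on regression coefficients with many controls. \citet{JiangMuSeSu25} prove a central limit theorem for the cross-fitted augmented inverse propensity weighted (AIPW) estimator under a specific covariate distribution. \citet{CelentanoWa23} treat Gaussian designs with too few observations for least squares.

\section{Preliminaries}
\label{sec:prelim}
For each $n$, the vectors $(X_i,W_i,Y_i(0),Y_i(1))$, $i\le n$, are i.i.d.\ with finite second moments, and the potential outcomes are independent of $W$ given $X$. The sample is split, independently of the data, into sets $\I_1$ and $\I_2$ of sizes $n_1,n_2\asymp n$. We treat the split as fixed. Throughout, $\|\cdot\|$ is the Euclidean norm and
\[
  m=\E[X],\qquad \Sigma=\var(X),\qquad \delta=\beta_1-\beta_0 .
\]

\subsection{G-computation}
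Let $\I_{1w}=\{i\in\I_1:W_i=w\}$ and $N_w=|\I_{1w}|$. The least squares fit in arm $w$ is
\begin{equation}
  \what\beta_w=S_w^{-1}\sum_{i\in\I_{1w}}X_iY_i,
  \qquad\text{where}\quad
  S_w=N_w\what\Sigma_w=\sum_{i\in\I_{1w}}X_iX_i^\top .
  \label{eq:ols}
\end{equation}
G-computation \citep{Robins86} evaluates the fitted contrast on the second split:
\begin{equation}
  \what\theta=(\what\beta_1-\what\beta_0)^\top\Xbar,
  \qquad \Xbar=\frac1{n_2}\sum_{i\in\I_2}X_i .
  \label{eq:gcomp}
\end{equation}
This definition presupposes that $S_0$ and $S_1$ are invertible. We assume that they are with probability tending to one, and set $\what\theta=0$ otherwise.

Call an event $G$ of positive probability \emph{admissible} if it is determined by $(X_i,W_i)_{i\in\I_1}$ and, given $G$, both $\what\beta_w$ are defined and have finite second moments.

\subsection{Augmented IPW Estimator}
With a known propensity score, the sample-split AIPW estimator is
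\begin{equation}
  \what\theta_{\rm aipw}=\what\theta+\frac1{n_2}\sum_{i\in\I_2}
  \frac{W_i-\pi(X_i)}{\pi(X_i)(1-\pi(X_i))}\bigl(Y_i-\what\beta_{W_i}^\top X_i\bigr).
  \label{eq:aipw}
\end{equation}
The oracle estimator $\what\theta_{\rm oracle}$ is obtained by replacing $\what\beta_w$ with $\beta_w$ in both \eqref{eq:gcomp} and \eqref{eq:aipw}. It depends only on the second split and has mean $\theta$.

\section{Linear outcome model}
\label{sec:linear}
We keep two standing conditions of \citep[Sections~1 and~4]{Yadlowsky22}: the operator norm of $\Sigma$ is bounded, and $\eta^\top X=O_P(1)$. They enter only through the existence of constants $M<\infty$ and $p>0$ with
\begin{equation}
  \Sigma\preceq MI
  \qquad\text{and}\qquad
  P(W=w)\ge p,\quad w=0,1.
  \label{eq:standing}
\end{equation}
To obtain $p$, choose $K$ with $P(|\eta^\top X|\le K)\ge 1/2$ and take $p=1/(2+2\exp(K))$.

\subsection{G-computation}
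The rate requires the following regularity condition, which is Assumption~A of \citep{Yadlowsky22}.

\begin{assumption}
\label{assume:A}
For some constants $C$ and $\sigma_{\max}$, and for $w=0,1$, we have $\var(Y(w)\mid X)\le\sigma_{\max}^2$, and $\lambda_{\max}(\what\Sigma_w^{-1})\le C$ with probability tending to one.
\end{assumption}

\begin{theorem}
\label{thm:main}
Under \eqref{eq:outcome}, there are admissible events $G_n$, for all large $n$, with $P(G_n)\to1$. For every admissible $G$, writing $V=\var(\what\beta_1-\what\beta_0\mid G)$,
\begin{equation}
  \E[\what\theta\mid G]=\theta,
  \qquad
  \var(\what\theta\mid G)=\frac{\delta^\top\Sigma\delta}{n_2}+\frac{\trace(V\Sigma)}{n_2}+m^\top Vm .
  \label{eq:moments}
\end{equation}
If also \eqref{eq:standing} and Assumption~\ref{assume:A} hold and $\|\delta\|=O(1)$, then $G_n$ can be chosen so that $\var(\what\theta\mid G_n)=O(1/n)$, and $\sqrt n(\what\theta-\theta)=O_P(1)$.
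\end{theorem}
\noindent Section~\ref{sec:proof-main} contains the proof.

Theorem~\ref{thm:main} contains \citep[Theorem~2]{Yadlowsky22}. That statement prints $P(G_n)\to0$, a misprint: its proof constructs and needs events whose probability tends to one. It also assumes $\|\beta_w\|\asymp1$, which implies $\|\delta\|=O(1)$, and a bounded condition number for $\Sigma$, which we do not need. In particular, $X$ may contain an intercept.

A bound on the scale of $\Sigma$ is needed for the rate in either version. If $X\sim\mathsf N(0,s_n^2I)$ and the outcomes are noiseless, then given $G_n$ the error is normal with variance $s_n^2\|\delta\|^2/n_2$.

For Gaussian covariates, $V$ can be computed exactly. The next statement combines Propositions~1 and~3 of \citep{Yadlowsky22}, correcting a factor $\sigma^2$ and the range of $N_w$ in the latter.

\begin{proposition}
\label{prop:gaussian}
Assume \eqref{eq:prop} and \eqref{eq:outcome}, with $X\sim\mathsf N(0,\Sigma)$, $0\prec\Sigma\preceq MI$, and $\var(Y(w)\mid X)=\sigma^2>0$. For $x\ne0$ and $d<k\le n_1$, we have $\E[x^\top\what\beta_w\mid N_w=k]=x^\top\beta_w$ and
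\[
  \var(x^\top\what\beta_w\mid N_w=k)=\frac{\sigma^2\,x^\top\Sigma^{-1}x}{k-d-1}\ \ge\ \frac{\sigma^2\|x\|^2}{Mn},
\]
where the variance is infinite if $k=d+1$. Given arm sizes that are both at least $d+2$, the vectors $\what\beta_0$ and $\what\beta_1$ are uncorrelated.
\end{proposition}
\noindent Section~\ref{sec:proof-gaussian} contains the proof.

Averaging over $k$ shows that $\var(x_n^\top\what\beta_w\mid N_w>d)$ stays away from zero when $\|x_n\|\asymp\sqrt d$. So the separate matrix concentration argument given for this fact in \citep{Yadlowsky22} is not needed. Substituting into \eqref{eq:moments} gives, for $N_0,N_1\ge d+2$,
\[
  n_2\var(\what\theta\mid N_0,N_1)=\delta^\top\Sigma\delta+\frac{\sigma^2d}{N_0-d-1}+\frac{\sigma^2d}{N_1-d-1}.
\]
The last two terms are the excess variance caused by high dimension.

\subsection{AIPW}
Let $Z^1=\frac{\pi(X)-W}{\pi(X)}X$ and $Z^0=\frac{\pi(X)-W}{1-\pi(X)}X$. The argument for \eqref{eq:moments} also gives \citep[Theorem~4]{Yadlowsky22}, which we state with the size of the evaluation sample written as $n_2$.

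\begin{theorem}
\label{thm:aipw}
Assume \eqref{eq:prop} and \eqref{eq:outcome}, and that $Z^0$, $Z^1$ and $\what\theta_{\rm oracle}$ have finite second moments. Put $R=\what\theta_{\rm aipw}-\what\theta_{\rm oracle}$. For every admissible $G$, we have $\E[\what\theta_{\rm aipw}\mid G]=\theta$, $\E[R\,\what\theta_{\rm oracle}\mid G]=0$, and
\[
  n_2\var(R\mid G)=\sum_{w=0,1}\trace\bigl(\var(\what\beta_w\mid G)\var(Z^w)\bigr).
\]
\end{theorem}
\noindent Section~\ref{sec:proof-aipw} contains the proof.

\section{Discussion}
Because the rate is not deduced from the variance formula, the proof shows which hypotheses each one needs. The formula \eqref{eq:moments} uses only that the fitted contrast is unbiased and independent of $\Xbar$. The mean squared error bound behind the rate uses the least squares weights, but it never uses that $\I_1$ and $\I_2$ are disjoint.

Hence $\sqrt n(\what\theta-\theta)=O_P(1)$ also holds without sample splitting. Averaging over folds extends it to cross-fitting with a fixed number of equal folds, provided each training set satisfies Assumption~\ref{assume:A}. This agrees with the simulations in \citep[Figure~1]{CelentanoWa23}.

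The argument depends on the coefficient error being exactly linear in the noise. It therefore does not extend to logistic outcomes, for which \citep{Yadlowsky22} compares the estimators by simulation. It also gives no limiting distribution.

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{sec:proof-main}
Given the design $\D=(X_i,W_i)_{i\le n}$, the noises $\varepsilon_i=Y_i-\beta_{W_i}^\top X_i$ are independent with mean zero. Put $\xi=\Xbar-m$ and $e=\what\beta_1-\what\beta_0-\delta$. By \eqref{eq:ols} and \eqref{eq:gcomp},
\begin{equation}
  \what\theta-\theta=\delta^\top\xi+e^\top\xi+e^\top m,
  \qquad
  e=\sum_{i\in\I_1}b_i\varepsilon_i,
  \qquad
  b_i=(2W_i-1)S_{W_i}^{-1}X_i .
  \label{eq:key}
\end{equation}
Let $G_n$ be the event that $S_0$ and $S_1$ are invertible and $\max_i\|b_i\|\le K_n$. If the constants $K_n$ grow fast enough, then $P(G_n)\to1$ and $G_n$ is admissible for large $n$.

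\paragraph{Moments.}
Given an admissible $G$, the vectors $e$ and $\xi$ are independent and centered, with covariances $V$ and $\Sigma/n_2$. Each of the three terms of $\what\theta-\theta$ in \eqref{eq:key}, and each product of two different terms, is linear in $e$ or linear in $\xi$, and so has mean zero. The three squares have means $\delta^\top\Sigma\delta/n_2$, $\sum_{j,k}V_{jk}\Sigma_{jk}/n_2$ and $m^\top Vm$. This is \eqref{eq:moments}.

\paragraph{Rate.}
Shrink $G_n$ by also requiring $\lambda_{\max}(\what\Sigma_w^{-1})\le C$ and $N_w\ge pn_1/2$ for $w=0,1$. By Assumption~\ref{assume:A} and the law of large numbers, we still have $P(G_n)\to1$. The last two terms of $\what\theta-\theta$ add up to $\sum_i(b_i^\top\Xbar)\varepsilon_i$, and the squared weights in arm $w$ sum to $\Xbar^\top S_w^{-1}\Xbar$. So on $G_n$,
\[
  \E[(\what\theta-\theta)^2\mid\D]\le(\delta^\top\xi)^2+\frac{2\sigma_{\max}^2}{pn_1}(L_0+L_1),
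  \qquad
  L_w=\Xbar^\top\what\Sigma_w^{-1}\Xbar .
\]
The first term has mean at most $M\|\delta\|^2/n_2$. It thus suffices to show $\E[L_w\mathbf 1_{G_n}]=O(1)$: this gives $\E[(\what\theta-\theta)^2\mid G_n]=O(1/n)$, and Chebyshev's inequality gives the rate.

When $\|m\|=O(1)$ we are done, since $L_w\le C\|\Xbar\|^2$ on $G_n$ and $\E\|\Xbar\|^2\le\|m\|^2+Md/n_2$. This completes the case covered by the argument in \citep{Yadlowsky22}.

\paragraph{Arbitrary mean.}
Let $\Xbar_w$ be the average of the $X_i$ over $\I_{1w}$, and let $q=\Xbar_w^\top\what\Sigma_w^{-1}\Xbar_w$. Over $\I_{1w}$, the numbers $\Xbar_w^\top\what\Sigma_w^{-1}X_i$ have mean $q$ and mean square $q$, so $q^2\le q$ and $q\le1$. Next, $\Xbar=\Xbar_w+\xi-(n_1/N_w)\overline U$, where $\overline U$ is the average of $U_i=\mathbf 1\{W_i=w\}(X_i-m)$ over $\I_1$. Hence on $G_n$,
\[
  L_w\le3\bigl(1+C\|\xi\|^2+4Cp^{-2}\|\overline U\|^2\bigr).
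\]
Here $\E\|\xi\|^2\le Md/n_2$. Every unit vector $v$ has $\E[(v^\top U_i)^2]\le v^\top\Sigma v\le M$, so
\[
  \E\|\overline U\|^2\le\|\E U_i\|^2+\E\|U_i\|^2/n_1\le M+Md/n_1 .
\]
Both bounds are $O(1)$, as required. \qed

\subsection{Proof of Proposition~\ref{prop:gaussian}}
\label{sec:proof-gaussian}
Write $e_w=\what\beta_w-\beta_w=S_w^{-1}\sum_{i\in\I_{1w}}X_i\varepsilon_i$. Given $\D$, the variable $x^\top e_w$ has mean zero and variance $\sigma^2x^\top S_w^{-1}x$. The vectors $e_0$ and $e_1$ are conditionally uncorrelated, because they involve disjoint sets of noises.

To find the law of $S_w$ we use the reflection symmetry noticed in \citep{Yadlowsky22}. Since $X$ and $-X$ have the same law and $\pi(X)+\pi(-X)=1$, every bounded measurable $f$ satisfies
\[
  \E[Wf(XX^\top)]=\tfrac12\E\bigl[(\pi(X)+\pi(-X))f(XX^\top)\bigr]=\tfrac12\E[f(XX^\top)].
\]
So $W$ is independent of $XX^\top$. Given $N_w=k$, the matrix $S_w$ is therefore Wishart with $k$ degrees of freedom and scale $\Sigma$.

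For such a matrix, with $k\ge d$ and $x\neq0$, the ratio $x^\top\Sigma^{-1}x/x^\top S_w^{-1}x$ has the $\chi^2_{k-d+1}$ distribution \citep[Theorem~3.2.12]{Muirhead82}. For $\nu\ge2$ we have $\E[(\chi^2_\nu)^{-1/2}]<\infty$ and $\E[1/\chi^2_\nu]=1/(\nu-2)$, which is infinite at $\nu=2$. Averaging the conditional moments over $\D$ gives the stated mean, variance and uncorrelatedness. The lower bound follows from $\Sigma\preceq MI$ and $k\le n$. \qed

\subsection{Proof of Theorem~\ref{thm:aipw}}
\label{sec:proof-aipw}
Let $\overline Z^w$ be the average of the $Z_i^w$ over $\I_2$, and let $e_w=\what\beta_w-\beta_w$. Subtracting the oracle estimator from \eqref{eq:aipw} gives
\[
  R=e_1^\top\overline Z^1+e_0^\top\overline Z^0 .
\]
Given $G$, the pair $(e_0,e_1)$ is centered and independent of the second split, so $R$ and $R\,\what\theta_{\rm oracle}$ have mean zero. Also $\E[e_1e_0^\top\mid G]=0$, since the two arms involve disjoint sets of noises, so the cross term in $R^2$ has mean zero. Finally $\E[Z^w]=0$, so $(e_w^\top\overline Z^w)^2$ has mean $\trace(\var(\what\beta_w\mid G)\var(Z^w))/n_2$. \qed

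\end{document}
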